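# A short proof of the exponential bound for estimating the number of mean-square derivatives of a Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real Gaussian process with an unknown number $r_0$ of mean-square derivatives. Blanke and Vial (2008) built an estimator $\hat r$ of $r_0$ from the errors of piecewise Lagrange interpolation on $n$ blocks, and proved an exponential bound for $P(\hat r\ne r_0)$. We give a short, self-contained proof of their theorem. We need only three of their assumptions: continuous mean-square differentiability, a lower bound on the error of prediction across a gap, and an off-diagonal bound on a derivative of the covariance. Overestimation is controlled by bounding the density of the vector of errors, and underestimation by a crude Chernoff bound. The conclusion is stronger than the original one: with their threshold $\ln n$, the probability of error is $O(e^{-cn\ln n})$.

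## 1 Introduction

Let $X=\{X(t),\ t\in[0,1]\}$ be a real Gaussian process of unknown smoothness $(r_0,\beta_0)$. Here $r_0$ counts the derivatives in quadratic mean, and $\beta_0\in[0,1[$ is the Hölder exponent of the last one. To estimate $r_0$, Blanke and Vial (2006, 2008) interpolate $X$ on $n$ blocks by polynomials of degree $r=1,2,\dots$, and stop when a rescaled empirical error $Q_r$ reaches a threshold. Their main result (2008, Theorem 4.1) states that the resulting estimator satisfies, for some $D>0$,

$$P(\hat r\neq r_0)=O(e^{-Dv_n}),\qquad 
v_n=\begin{cases}\min(n,\ n^{2-2\beta_0})&\text{under A2.1 and A2.2(i)},\\ \min(n/\ln n,\ n^{2-2\beta_0})&\text{under A2.1 and A2.2(ii)}.\end{cases}\tag{1.1}$$

These assumptions are recalled in Section 2. The purpose of this paper is to give a simpler proof of (1.1).

The original proof shows that $Q_r$ concentrates around its mean. It uses an exact expansion of the covariance of the interpolation errors, matching upper and lower bounds on their mean square, sums of covariances in several regimes of $\beta_0$, and the inequality of Hanson and Wright (1971). We know of no other proof for this estimator. Related works include Blanke and Vial (2011) (finite differences, equidistant designs) and Blanke and Vial (2014) (divided differences, locally stationary processes, exponents of order at most $n$). They concern other estimators, which we do not treat.

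In Section 3, we state two facts about the vector of rescaled errors. For $r\le r_0$, its covariance matrix has bounded norm. For $r=r_0+1$, its density is uniformly small, because each coordinate has a large conditional variance given the preceding ones. The second fact is the main source of simplification. It removes any need to estimate correlations at degree $r_0+1$, the degree that dictates the exponents in (1.1). At the other degrees, a rough estimate that ignores $\beta_0$ is enough.

In Section 4, we deduce a non-asymptotic inequality which gives both cases of (1.1) at once, for every $D>0$. All proofs are in Section 5.

The tools themselves are classical. Successive conditioning comes from the theory of local nondeterminism: see Berman (1973) (local times) and Monrad and Rootzén (1995) (small ball probabilities). A link between small balls and differentiability of paths appears in Aurzada (2009). From Blanke and Vial (2008) we keep the splitting of the event $\{\hat r\ne r_0\}$, and the idea of bounding eigenvalues by row sums with neighbouring and distant blocks treated separately. None of their lemmas is used. Our contribution is to observe that their prediction assumption, which they use to bound $\mathrm E\,Q_r$ from below, controls the whole lower tail of $Q_r$, and that the fine estimates then become unnecessary.

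## 2 The general framework

### 2.1 Assumptions

Write $\mu(t)=\mathrm EX(t)$ and $K(s,t)=\operatorname{Cov}(X(s),X(t))$. Let $r_0\ge0$ be an integer and $\beta_0\in[0,1[$. The hypotheses of Blanke and Vial (2008) are as follows, with positive constants $C_1,C_2,C_3$.

**Assumption 2.1 (A2.1)**

(i) $X$ has continuous mean-square derivatives $X^{(0)},\dots,X^{(r_0)}$.

(ii) $\mathrm E\big(X^{(r_0)}(s)-X^{(r_0)}(t)\big)^2\le C_1^2|s-t|^{2\beta_0}$ on $[0,1]^2$, and $r_0+\beta_0>0$.

(iii) $\mu$ has a bounded derivative of order $r_0+1$.

(iv) For $0\le a<t<b\le1$,
$$\mathrm E\Big(X(t)-\mathrm E\big(X(t)\mid X(s),\ s\notin\,]a,b[\,\big)\Big)^2\ \ge\ C_2^2\left(\frac{(b-t)(t-a)}{b-a}\right)^{2(r_0+\beta_0)}.$$

**Assumption 2.2 (A2.2)** Off the diagonal, $K^{(r_0+1,r_0+1)}=\partial_s\partial_tK^{(r_0,r_0)}$ exists and satisfies either

(i) $|K^{(r_0+1,r_0+1)}(s,t)|\le C_3$, or

(ii) $|K^{(r_0+1,r_0+1)}(s,t)|\le C_3|s-t|^{2\beta_0-2}$.

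In A2.1(iv), the cases $a=0$ and $b=1$ follow from the others by passing to the limit, since widening the gap cannot decrease the left side.

Throughout, $c$ and $C$ denote positive constants that may depend on the process but not on $n$.

By A2.1(i), $\mu$ is of class $C^{r_0}$, and $K^{(p,q)}(s,t)=\operatorname{Cov}(X^{(p)}(s),X^{(q)}(t))$ is continuous on $[0,1]^2$ for $p,q\le r_0$. Since $|s-t|\le1$, either form of A2.2 therefore gives

$$|K^{(r+1,r+1)}(s,t)|\le C|s-t|^{-2},\qquad s\ne t,\quad 1\le r\le r_0. \tag{2.1}$$

For $r<r_0$ the left side is in fact bounded. The proof of the main theorem uses A2.2 only through (2.1).

### 2.2 Examples

Brownian motion satisfies A2.1 and A2.2(i) with $(r_0,\beta_0)=(0,1/2)$. The $r_0$-fold integral of a fractional Brownian motion of index $\beta_0\in\,]0,1[$ satisfies A2.1 and A2.2(ii). For these and further examples, see Blanke and Vial (2008, Section 2.2) and Plaskota, Ritter and Wasilkowski (2002), where A2.1(iv) was introduced.

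## 3 Results on piecewise Lagrange interpolation

Fix $n,r\ge1$ and put $m=nr$. We use

- the *blocks* $I_k=[k/n,(k+1)/n]$, for $0\le k<n$;
- the *knots* $j/m$, for $0\le j\le m$;
- the *midpoints* $x_j=(j+\frac12)/m$, for $0\le j<m$.

Each block contains $r+1$ knots and $r$ midpoints. For a function $f$ on $[0,1]$, let $\tilde f_r$ be equal, on each block, to the polynomial of degree at most $r$ that interpolates $f$ at the knots of that block. Set

$$\Delta_jf=n^r\big(f(x_j)-\tilde f_r(x_j)\big),\qquad Z_j=\Delta_jX,\qquad Q_r=\frac1m\sum_{j=0}^{m-1}Z_j^2 .$$

Thus $Z=(Z_0,\dots,Z_{m-1})$ is a Gaussian vector, depending on $n$ and $r$, and $Q_r=\|Z\|^2/m$ for the Euclidean norm.

### 3.1 A preliminary result

**Lemma 3.1** *If $f\in C^r([0,1])$ and $x_j\in I_k$, then, with $c_r=1+(r+1)r^r$,*
$$|\Delta_jf|\le c_r\sup_{s\in I_k}\big|f^{(r)}(s)-f^{(r)}(k/n)\big| .$$

### 3.2 Two bounds for the vector of errors

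**Proposition 3.1** *Under A2.1(i) and A2.2, there is a constant $\Lambda>0$ such that, for all $n\ge1$ and $1\le r\le r_0$, the mean $\mathrm E\,Q_r$ and all eigenvalues of the covariance matrix of $Z$ are at most $\Lambda$.*

**Proposition 3.2** *Under A2.1(iv), for all $n,r\ge1$, the vector $Z$ has a density on $\mathbb R^m$ bounded by $(2\pi\sigma^2)^{-m/2}$, where*
$$\sigma^2=C_2^2\,n^{2r}(4m)^{-2(r_0+\beta_0)} .$$

## 4 Estimation of the parameter $r_0$

### 4.1 The estimator

In our notation, the estimator of Blanke and Vial is

$$\hat r=\min\big\{r\in\{1,\dots,p_n\}:\ Q_r\ge h_n\big\}-1,$$

with an arbitrary value $l_0$ when the set is empty. They take for $p_n$ an iterated logarithm of $n$. We only require that $p_n\ge r_0+1$ for large $n$. Their condition on the threshold is

$$h_nn^{2\beta-2}\to0\quad\text{and}\quad h_nn^{2\beta}\to\infty\qquad\text{for all }\beta\in[0,1[, \tag{4.1}$$

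which holds for $h_n=\ln n$.

### 4.2 Consistency of the estimator

**Theorem 4.1** *Assume A2.1(i), A2.1(iv) and either form of A2.2. Let $\Lambda$ be as in Proposition 3.1, and let $A=e\,C_2^{-2}(4r_0+4)^{2(r_0+\beta_0)}$. If $p_n\ge r_0+1$ and $h_n\ge8\Lambda$, then*

$$P(\hat r\ne r_0)\le\big(A\,h_n\,n^{2\beta_0-2}\big)^{n(r_0+1)/2}+r_0\exp\Big(-\frac{nh_n}{16\Lambda}\Big). \tag{4.2}$$

The theorem of Blanke and Vial follows, with a better exponent.

**Corollary 4.1** *Under the same assumptions on $X$, suppose that (4.1) holds and that $p_n\ge r_0+1$ for large $n$. Then*

$$P(\hat r\ne r_0)=O\Big(\exp\big(-c\,n\min(h_n,\ln n)\big)\Big).$$

*In particular, both cases of (1.1) hold for every $D>0$, and almost surely $\hat r=r_0$ for all large $n$.*

The following two remarks are complements. They play no part in the proofs of the results above.

**Remark 4.1** For $h_n=\ln n$ and $l_0\neq0$, the order $n\ln n$ cannot be improved in general. Indeed, for Brownian motion and $r=1$, the $Z_j$ are independent $\mathcal N(0,n/4)$ variables. Hence, for $n\ge3$,
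$$P(\hat r\ne0)\ge P(Q_1<h_n)\ge P(|Z_0|\le1)^n\ge(c/\sqrt n)^n .$$

**Remark 4.2** Under A2.1 and A2.2, the same method gives (1.1) when the two limits in (4.1) are assumed only at the true value $\beta=\beta_0$. See Section 5.6.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

The knots of $I_k$ are at least $1/(nr)$ apart and $I_k$ has length $1/n$. So each of the $r+1$ Lagrange basis polynomials is bounded by $r^r$ on $I_k$, and $|\Delta_jg|\le c_rn^r\sup_{I_k}|g|$ for every function $g$.

Let $T$ be the Taylor polynomial of $f$ of degree $r$ at $a=k/n$. Interpolation reproduces $T$, so $\Delta_jf=\Delta_j(f-T)$. For $s\in I_k$, Taylor's formula with Lagrange remainder gives a point $\xi\in I_k$ with
$$f(s)-T(s)=\big(f^{(r)}(\xi)-f^{(r)}(a)\big)\frac{(s-a)^r}{r!}.$$
Since $(s-a)^r\le n^{-r}$, the result follows on taking $g=f-T$. ∎

### 5.2 Proof of Proposition 3.1

Let $x_i\in I_k$ and $x_j\in I_\ell$. Put $a=k/n$, $b=\ell/n$ and $R=K^{(r,r)}$. By bilinearity, $\operatorname{Cov}(Z_i,Z_j)=\Delta_ig$, where $g(s)=\Delta_jK(s,\cdot)$. As $\Delta_j$ is a finite linear combination of point evaluations,
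$$g^{(r)}(s)-g^{(r)}(a)=\Delta_j\big[K^{(r,0)}(s,\cdot)-K^{(r,0)}(a,\cdot)\big].$$
Applying Lemma 3.1 to $g$, and then to the function in brackets, we get

$$|\operatorname{Cov}(Z_i,Z_j)|\le c_r^2\sup_{s\in I_k,\ t\in I_\ell}\big|R(s,t)-R(a,t)-R(s,b)+R(a,b)\big|. \tag{5.1}$$

The right side is always at most $C$, because $R$ is bounded. If $d=|k-\ell|\ge2$, then $|s-t|\ge(d-1)/n$ on $I_k\times I_\ell$. The mean value theorem in each variable and (2.1) then give

$$|\operatorname{Cov}(Z_i,Z_j)|\le c_r^2\,n^{-2}\sup_{I_k\times I_\ell}|K^{(r+1,r+1)}|\le\frac{C}{(d-1)^2}. \tag{5.2}$$

Each block contains $r\le r_0$ midpoints and $\sum_{d\ge2}(d-1)^{-2}<\infty$. Hence $\sum_j|\operatorname{Cov}(Z_i,Z_j)|\le C$ for all $i$. The largest absolute row sum of a matrix bounds its eigenvalues, so these are at most $C$.

Finally, $|\mathrm EZ_j|=|\Delta_j\mu|\le C$ by Lemma 3.1, and $\operatorname{Var}Z_j\le C$ by (5.1). Thus $\mathrm E\,Q_r\le C$. ∎

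### 5.3 Proof of Proposition 3.2

The interval $J=\,]j/m,(j+1)/m[$ contains no knot, and no midpoint other than $x_j$. So $\tilde X_r(x_j)$ and $Z_0,\dots,Z_{j-1}$ depend only on the values of $X$ outside $J$. Therefore
$$Z_j-\mathrm E(Z_j\mid Z_0,\dots,Z_{j-1})=n^r\big(X(x_j)-W\big),$$
where $W$ is measurable with respect to $\{X(s),\ s\notin J\}$.

Among such variables $W$, the conditional expectation of $X(x_j)$ minimizes the mean-square error. Apply A2.1(iv) with $]a,b[\,=J$ and $t=x_j$, for which $(b-t)(t-a)/(b-a)=1/(4m)$. It shows that the variable displayed above has second moment at least $\sigma^2$.

Since $Z$ is Gaussian, the conditional law of $Z_j$ given $Z_0,\dots,Z_{j-1}$ is thus normal with variance at least $\sigma^2$. Its density is at most $(2\pi\sigma^2)^{-1/2}$. The density of $Z$ is the product of these $m$ conditional densities. ∎

### 5.4 Proof of Theorem 4.1

Write $h=h_n$. Since $p_n\ge r_0+1$, the definition of $\hat r$ gives

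$$P(\hat r\ne r_0)\le P(Q_{r_0+1}<h)+\sum_{r=1}^{r_0}P(Q_r\ge h). \tag{5.3}$$

**(a) The degree $r=r_0+1$.** The indicator of the ball $\{\|z\|^2<mh\}$ is at most $e^{m/2-\|z\|^2/(2h)}$. By Proposition 3.2,

$$P(Q_r<h)\le\frac{e^{m/2}}{(2\pi\sigma^2)^{m/2}}\int_{\mathbb R^m}e^{-\|z\|^2/(2h)}\,dz=\Big(\frac{eh}{\sigma^2}\Big)^{m/2}. \tag{5.4}$$

Here $m=n(r_0+1)$ and $e/\sigma^2=A\,n^{2\beta_0-2}$, so this is the first term of (4.2).

**(b) The degrees $1\le r\le r_0$.** Let $\lambda_i\in[0,\Lambda]$ be the eigenvalues of the covariance matrix of $Z$. Then $\|Z-\mathrm EZ\|^2$ has the law of $\sum_i\lambda_i\xi_i^2$, with independent standard normal $\xi_i$. We use $\|Z\|^2\le2\|\mathrm EZ\|^2+2\|Z-\mathrm EZ\|^2$, and then $(1-x)^{-1/2}\le e^x$ for $0\le x\le\frac12$:

$$\mathrm E\,e^{\|Z\|^2/(8\Lambda)}\le e^{\|\mathrm EZ\|^2/(4\Lambda)}\prod_i\Big(1-\frac{\lambda_i}{2\Lambda}\Big)^{-1/2}\le e^{\mathrm E\|Z\|^2/(2\Lambda)} .$$

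Markov's inequality yields

$$P(Q_r\ge h)\le\exp\Big(-\frac{m\,(h-4\,\mathrm E\,Q_r)}{8\Lambda}\Big). \tag{5.5}$$

Since $4\,\mathrm E\,Q_r\le4\Lambda\le h/2$ and $m\ge n$, this is at most $e^{-nh/(16\Lambda)}$. Inserting both bounds in (5.3) proves (4.2). ∎

### 5.5 Proof of Corollary 4.1

Taking $\beta=0$ in (4.1) gives $h_n\to\infty$, so (4.2) applies for large $n$. Taking $\beta=(1+\beta_0)/2$ gives $Ah_nn^{2\beta_0-2}\le n^{\beta_0-1}$ for large $n$. Hence, eventually,
$$P(\hat r\ne r_0)\le\exp\Big(-\frac{1-\beta_0}{2}\,n\ln n\Big)+r_0\exp\Big(-\frac{nh_n}{16\Lambda}\Big).$$
This is the stated bound. It implies (1.1) for every $D>0$, because $v_n\le n$ for $n\ge3$ and $\min(h_n,\ln n)\to\infty$. The last assertion follows from the Borel–Cantelli lemma. ∎

### 5.6 Proof of Remark 4.2

Inequality (5.4) holds for every $h>0$. As $h_nn^{2\beta_0-2}\to0$, its right side is $O(e^{-Dn})$ for every $D$.

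For $1\le r\le r_0$, we keep the powers of $n$ that were discarded in Section 5.2. By A2.1(i)–(ii), increments of $X^{(r)}$ within a block have $L^2$ norm at most $Cn^{-\beta_0}$. The same bound therefore holds for increments of $\mu^{(r)}$. The expression inside the supremum in (5.1) is the covariance of two increments of $X^{(r)}$, so it is at most $Cn^{-2\beta_0}$ in absolute value. Together with Lemma 3.1 applied to $\mu$, this gives $\mathrm E\,Q_r\le Cn^{-2\beta_0}=o(h_n)$.

The middle term of (5.2) is at most $Cn^{-2}$ under A2.2(i), and at most $Cn^{-2\beta_0}(d-1)^{2\beta_0-2}$ under A2.2(ii). For $n\ge3$, the absolute row sums are thus at most
$$C(n^{-2\beta_0}+n^{-1})\qquad\text{and}\qquad C(n^{-2\beta_0}\ln n+n^{-1})$$
respectively. In both cases they are at most $Cn^{1-2\beta_0}/v_n$.

The derivation of (5.5) is valid with any positive upper bound on the eigenvalues in place of $\Lambda$. So, for large $n$,
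$$P(Q_r\ge h_n)\le\exp\big(-c\,h_nn^{2\beta_0}v_n\big).$$
Since $h_nn^{2\beta_0}\to\infty$, (1.1) follows from (5.3). ∎
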